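# ANALYZING LabelDP-Pro VIA A SINGLE PROJECTION INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LabelDP-Pro (Ghazi et al., 2024a) denoises a private gradient by projecting it onto the convex hull of gradients computed from a second batch. Its main theoretical guarantee is a dimension-independent bound on the mean squared error of this step. We give a simpler proof of that bound. One completed square splits the error, for every outcome of the randomness, into the sampling errors of the two batches and a term linear in the noise. Taking expectations finishes the proof. The argument is self-contained, covers both convex-hull denoisers at once, and gives explicit constants, which are optimal for the two sampling terms.

## 1 INTRODUCTION

Label differential privacy (Chaudhuri & Hsu, 2011) is the variant of differential privacy (Dwork et al., 2006) in which features are public and only labels need protection. A learner in this setting can compute the gradient of any example under every possible label at no privacy cost. Ghazi et al. (2024a) use these gradients to remove much of the noise added by DP-SGD (Abadi et al., 2016). Their main denoiser, ALTCONV, projects the noisy gradient of one batch onto the convex hull of the per-example per-class gradients of another.

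The central result of their analysis is the error bound for ALTCONV (their Lemma 4), which yields their excess risk guarantee for this denoiser. The obstacle in proving it is that the hull need not contain either the true gradient or the batch gradient being denoised. Their proof, the only one we know of, first bounds the distance between the two batch gradients. It transfers that bound to the distance between the output and the first batch gradient, and then reaches the true gradient by a triangle inequality.

We show that this detour is unnecessary. Our contributions are the following:

- We replace those three steps by one deterministic inequality that is centered at the true gradient from the start (Section 3).
- We deduce the full error bound with explicit constants. The two batches may be arbitrarily dependent, so the SELFCONV denoiser needs no separate proof (Section 4).
- We recover the excess risk bounds for both denoisers, using the same inequality for the projection of the iterates (Section 4).

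The simplification is in the geometric part of the argument. The two probabilistic estimates and the gradient descent calculation are standard, and Appendix B proves them in full. Appendix A discusses the closest earlier arguments.

## 2 DENOISING WITH CONVEX HULLS

Let $(x_1,y_1),\dots,(x_n,y_n)$ be examples with labels in $[K]$, and let $\mathcal L(\boldsymbol w):=\frac1n\sum_{i}\ell(\boldsymbol w;x_i,y_i)$ for $\boldsymbol w\in\mathbb R^d$. The loss is $C$-Lipschitz, meaning that $\|\nabla_{\boldsymbol w}\ell(\boldsymbol w;x,\kappa)\|\le C$ for all $\boldsymbol w,x,\kappa$. Norms and projections are Euclidean, and logarithms are natural.

Fix $\boldsymbol w$, and write $\boldsymbol g_i:=\nabla_{\boldsymbol w}\ell(\boldsymbol w;x_i,y_i)$. Let $I^G,I^P\subseteq[n]$ be uniformly random subsets of sizes $n_1,n_2$, not necessarily independent. The true gradient and the two batch gradients are

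$$\boldsymbol g:=\frac1n\sum_{i\in[n]}\boldsymbol g_i,\qquad \boldsymbol a:=\frac1{n_1}\sum_{i\in I^G}\boldsymbol g_i,\qquad \boldsymbol b:=\frac1{n_2}\sum_{i\in I^P}\boldsymbol g_i .$$

For $\sigma\ge0$, let $\boldsymbol e\sim\mathcal N\big(0,\frac{\sigma^2C^2}{n_1}\mathbf I\big)$ be independent of $(I^G,I^P)$.[^1] The denoiser returns

$$\boldsymbol z:=\mathsf{Proj}_A(\boldsymbol a+\boldsymbol e),\qquad\text{where}\quad A:=\mathsf{conv}(V),\quad V:=\{\nabla_{\boldsymbol w}\ell(\boldsymbol w;x_i,\kappa)\}_{i\in I^P,\,\kappa\in[K]} .$$

ALTCONV draws the batches independently, while SELFCONV takes $I^P=I^G$. The vector $\boldsymbol b$ appears only in the analysis. As Ghazi et al. (2024a) observed, it is useful because it lies in $A$.

[^1]: This is the normalization in Lemma 4 of Ghazi et al. (2024a). For the one in their Algorithm 1, replace $\sigma$ by $\sigma/\sqrt{n_1}$ throughout.

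## 3 A PROJECTION INEQUALITY

The following lemma involves no randomness, and it does not require $\boldsymbol a$ or $\boldsymbol g$ to lie in $A$.

**Lemma 1.** *Let $A\subseteq\mathbb R^d$ be closed and convex, let $\boldsymbol b\in A$, and let $\boldsymbol a,\boldsymbol e,\boldsymbol g\in\mathbb R^d$. Then $\boldsymbol z=\mathsf{Proj}_A(\boldsymbol a+\boldsymbol e)$ satisfies*

$$\|\boldsymbol z-\boldsymbol g\|^2\;\le\;\|\boldsymbol a-\boldsymbol g\|^2+\|\boldsymbol b-\boldsymbol g\|^2+2\langle\boldsymbol e,\boldsymbol z-\boldsymbol b\rangle. \tag{1}$$

*Proof.* Translating $A,\boldsymbol a,\boldsymbol b,\boldsymbol z,\boldsymbol g$ together, we may assume $\boldsymbol g=0$. The function $t\mapsto\|\boldsymbol z+t(\boldsymbol b-\boldsymbol z)-\boldsymbol a-\boldsymbol e\|^2$ on $[0,1]$ is smallest at $t=0$, so its derivative there is nonnegative. That is, $\langle\boldsymbol z-\boldsymbol a,\boldsymbol z-\boldsymbol b\rangle\le\langle\boldsymbol e,\boldsymbol z-\boldsymbol b\rangle$. Therefore

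$$\|\boldsymbol z\|^2=\|\boldsymbol a\|^2+\|\boldsymbol b\|^2+2\langle\boldsymbol z-\boldsymbol a,\boldsymbol z-\boldsymbol b\rangle-\|\boldsymbol z-\boldsymbol a-\boldsymbol b\|^2\le\|\boldsymbol a\|^2+\|\boldsymbol b\|^2+2\langle\boldsymbol e,\boldsymbol z-\boldsymbol b\rangle. \qquad\square$$

For the geometric picture, take $\boldsymbol e=0$. The points $\boldsymbol z,\boldsymbol a,\boldsymbol a+\boldsymbol b-\boldsymbol z,\boldsymbol b$ form a parallelogram whose angle at $\boldsymbol z$ is not acute, so the diagonal through $\boldsymbol z$ is no longer than the other one. The diagonals share a midpoint. Hence, from any point $\boldsymbol g$, the squared distances to the ends of the diagonal through $\boldsymbol z$ sum to at most $\|\boldsymbol a-\boldsymbol g\|^2+\|\boldsymbol b-\boldsymbol g\|^2$.

## 4 BOUNDS FOR THE GRADIENT ERROR AND THE EXCESS RISK

We return to the setting of Section 2. The three terms on the right of (1) give, in order, the three terms of the main bound. Their expectations are bounded in Appendix B.1.

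**Theorem 2** (Ghazi et al., 2024a, Lemma 4, with explicit constants)**.** *For every $C$-Lipschitz loss,*

$$\mathbb E\,\|\boldsymbol z-\boldsymbol g\|^2\;\le\;C^2\Delta^2,\qquad\text{where}\quad\Delta:=\left(\frac1{n_1}+\frac1{n_2}+\frac{\sigma\sqrt{8\log(Kn_2)}}{\sqrt{n_1}}\right)^{1/2}.$$

Now suppose that $\mathcal L$ is convex, and let $\boldsymbol w^*$ minimize it over a closed convex set $\mathcal K$ of diameter $R$. Starting from $\boldsymbol w_0\in\mathcal K$, set $\boldsymbol w_{t+1}:=\mathsf{Proj}_{\mathcal K}(\boldsymbol w_t-\eta\boldsymbol z_t)$. Here $\boldsymbol z_t$ is the output of the denoiser at $\boldsymbol w_t$, computed with fresh randomness.

**Corollary 3.** *With $\eta=\frac{R}{C\sqrt T}$, the average iterate $\bar{\boldsymbol w}_T:=\frac1T\sum_{t=0}^{T-1}\boldsymbol w_t$ satisfies*

$$\mathbb E\,\mathcal L(\bar{\boldsymbol w}_T)-\mathcal L(\boldsymbol w^*)\;\le\;\frac{RC}{\sqrt T}+RC\Delta .$$

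**Comparison with the original bounds** By subadditivity of the square root,

$$RC\Delta\;\le\;RC\left(\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_2}}+\frac{\sqrt\sigma\,\sqrt[4]{8\log(Kn_2)}}{\sqrt[4]{n_1}}\right).$$

This is the ALTCONV entry in Table 4 of Ghazi et al. (2024a). Taking $I^P=I^G$ gives their Lemma 7 and the SELFCONV entry. The other entries of that table are variance calculations for unbiased estimators, which we do not revisit.

**Sharpness of the sampling terms** Neither coefficient $1$ in $\frac1{n_1}+\frac1{n_2}$ can be lowered in Theorem 2. Take $d=n$, $\sigma=0$ and $\ell(\boldsymbol w;x_i,\kappa)=Cw_i$.

- If $n_2=n$, then $\boldsymbol a\in A$. Thus $\boldsymbol z=\boldsymbol a$, and the squared error is $C^2(\frac1{n_1}-\frac1n)$.
- If $n_1=n$, then $\boldsymbol a=\boldsymbol g$, and $\boldsymbol g-\boldsymbol b$ is orthogonal to $A-\boldsymbol b$. Thus $\boldsymbol z=\boldsymbol b$, and the squared error is $C^2(\frac1{n_2}-\frac1n)$.

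In each case, as $n\to\infty$ with the other batch size fixed, the ratio of the error to $C^2\Delta^2$ tends to $1$.

## 5 CONCLUSIONS AND FUTURE WORK

The error bound for the convex-hull denoisers of LabelDP-Pro follows by taking expectations in a single projection inequality. The proof never estimates $\|\boldsymbol a-\boldsymbol b\|$ or $\|\boldsymbol z-\boldsymbol a\|$, and it uses no triangle inequality. Like the original analysis, Corollary 3 treats the whole gradient error as bias. It would be interesting to find an equally short argument that identifies how much of the ALTCONV error averages out over the iterations.

## A RELATED WORK

The closest argument is that of Ghazi et al. (2024a, Appendix E.2). From it we keep the comparison point $\boldsymbol b$, the first-order optimality condition tested at $\boldsymbol b$, and the two probabilistic estimates. That proof continues with the identity

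$$\|\boldsymbol z-\boldsymbol a\|^2+\|\boldsymbol z-\boldsymbol b\|^2=\|\boldsymbol a-\boldsymbol b\|^2+2\langle\boldsymbol z-\boldsymbol a,\boldsymbol z-\boldsymbol b\rangle .$$

Since $\boldsymbol g$ does not occur here, each side must afterwards be related to $\boldsymbol g$ by a further estimate. The identity in Lemma 1 already has the desired error on one side and the sampling errors on the other. That identity is itself classical: for a rectangle, it is the British flag theorem.

Reducing privacy noise by projection onto a convex body is the projection mechanism of Nikolov et al. (2013). Their Lemma 1, which they describe as standard in statistics, assumes that the unperturbed vector lies in the body. Oracle inequalities for constrained least squares remove this assumption. In particular, the proof of Proposition 2.1 of Bellec (2015) starts from

$$\|\boldsymbol z-\boldsymbol\mu\|^2\le\|\boldsymbol b-\boldsymbol\mu\|^2+2\langle\boldsymbol\xi,\boldsymbol z-\boldsymbol b\rangle-\|\boldsymbol z-\boldsymbol b\|^2\qquad\text{for }\boldsymbol z=\mathsf{Proj}_A(\boldsymbol\mu+\boldsymbol\xi),\ \boldsymbol b\in A,$$

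and then completes a square. Applying this with Gaussian noise means taking $\boldsymbol\mu=\boldsymbol a$ and $\boldsymbol\xi=\boldsymbol e$, which leads back to the two auxiliary distances. Lemma 1 is a close variant: it amounts to taking $\boldsymbol\mu=\boldsymbol g$ and $\boldsymbol\xi=(\boldsymbol a-\boldsymbol g)+\boldsymbol e$, and completing the square for the sampling part alone. Bellec (2017) obtains finer bounds on the Gaussian term for convex hulls through localized widths, which Theorem 2 does not need.

Other work on convex optimization with private labels analyzes different algorithms. Ghazi et al. (2024b) use private multiplicative weights in the central model, and Chua et al. (2026) use unbiased estimators in the local model.

## B PROOFS FOR SECTION 4

### B.1 Error of the Denoised Gradient

The first estimate below is the classical variance calculation for sampling without replacement. The second is the usual exponential-moment bound for a maximum of Gaussians (see Boucheron et al., 2013, Section 2.5).

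*Proof of Theorem 2.* Since $\boldsymbol b\in A$, inequality (1) holds for every outcome. We bound the expectation of its right side.

**Sampling terms.** Let $\boldsymbol u_i:=\boldsymbol g_i-\boldsymbol g$. Then $\sum_i\boldsymbol u_i=0$ and $\sum_i\|\boldsymbol u_i\|^2=\sum_i\|\boldsymbol g_i\|^2-n\|\boldsymbol g\|^2\le nC^2$. A uniformly random $m$-subset $I$ contains each index with probability $m/n$, and each pair of distinct indices with a common probability $q\ge0$. Hence

$$\mathbb E\,\Big\|\sum_{i\in I}\boldsymbol u_i\Big\|^2=\Big(\frac mn-q\Big)\sum_{i\in[n]}\|\boldsymbol u_i\|^2+q\,\Big\|\sum_{i\in[n]}\boldsymbol u_i\Big\|^2\le mC^2 .$$

Dividing by $m^2$ gives $\mathbb E\|\boldsymbol a-\boldsymbol g\|^2\le C^2/n_1$ and $\mathbb E\|\boldsymbol b-\boldsymbol g\|^2\le C^2/n_2$.

**Noise term.** Condition on both batches, so that $V$ and $\boldsymbol b$ are fixed and $\mathbb E\langle\boldsymbol e,\boldsymbol b\rangle=0$. For $\boldsymbol v\in V$, the variable $\langle\boldsymbol e,\boldsymbol v\rangle$ is a centered Gaussian with standard deviation at most $s:=\sigma C^2/\sqrt{n_1}$. Since $\langle\boldsymbol e,\boldsymbol z\rangle\le\max_{\boldsymbol v\in V}\langle\boldsymbol e,\boldsymbol v\rangle$, Jensen's inequality gives, for every $\lambda>0$,

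$$\mathbb E\langle\boldsymbol e,\boldsymbol z\rangle\;\le\;\frac1\lambda\log\sum_{\boldsymbol v\in V}\mathbb E\exp\big(\lambda\langle\boldsymbol e,\boldsymbol v\rangle\big)\;\le\;\frac{\log(Kn_2)}{\lambda}+\frac{\lambda s^2}{2}.$$

The infimum over $\lambda$ is $s\sqrt{2\log(Kn_2)}$, which does not depend on the batches.

Substituting these bounds into (1), we get

$$\mathbb E\|\boldsymbol z-\boldsymbol g\|^2\le\frac{C^2}{n_1}+\frac{C^2}{n_2}+2s\sqrt{2\log(Kn_2)}=C^2\Delta^2.\qquad\square$$

### B.2 Excess Risk of Projected Gradient Descent

This is the standard telescoping argument (see Hazan, 2022), which Ghazi et al. (2024a) also use.

*Proof of Corollary 3.* Let $r_t:=\|\boldsymbol w_t-\boldsymbol w^*\|\le R$. Each $\boldsymbol z_t$ is a convex combination of gradients, so $\|\boldsymbol z_t\|\le C$. Lemma 1 with $A=\mathcal K$, $\boldsymbol a=\boldsymbol w_t-\eta\boldsymbol z_t$, $\boldsymbol b=\boldsymbol g=\boldsymbol w^*$ and $\boldsymbol e=0$ gives

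$$r_{t+1}^2\le\|\boldsymbol w_t-\eta\boldsymbol z_t-\boldsymbol w^*\|^2\le r_t^2-2\eta\langle\boldsymbol z_t,\boldsymbol w_t-\boldsymbol w^*\rangle+\eta^2C^2 .$$

By convexity and the Cauchy–Schwarz inequality,

$$\mathcal L(\boldsymbol w_t)-\mathcal L(\boldsymbol w^*)\le\langle\nabla\mathcal L(\boldsymbol w_t),\boldsymbol w_t-\boldsymbol w^*\rangle\le\frac{r_t^2-r_{t+1}^2}{2\eta}+\frac{\eta C^2}2+R\,\|\boldsymbol z_t-\nabla\mathcal L(\boldsymbol w_t)\| .$$

By Theorem 2, applied conditionally on $\boldsymbol w_t$, and Jensen's inequality, the last term has expectation at most $RC\Delta$. Averaging over $t$ and using convexity once more yields

$$\mathbb E\,\mathcal L(\bar{\boldsymbol w}_T)-\mathcal L(\boldsymbol w^*)\le\frac{R^2}{2\eta T}+\frac{\eta C^2}2+RC\Delta=\frac{RC}{\sqrt T}+RC\Delta.\qquad\square$$
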